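# Priors for minimum-bias Bayes estimators of variance components

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asymptotically unbiased prior removes the leading term of the bias of a posterior mean. We determine how much of the bias any prior on the variance components can remove in a Gaussian linear mixed model. For a class of nested and crossed designs, the smallest attainable bias has exact order $\Delta/n^{3}$, up to terms smaller than every power of $n^{-1}$. Here $n$ is the number of error contrasts and $\Delta$ is an explicit measure of imbalance. The lower bound allows improper, singular and design-dependent priors, and requires only bounded mean squared error. It is attained by the determinant of the restricted Fisher information. In the balanced nested error regression model with $m$ areas and unit-level covariates, this prior has bias of order $m^{-3}$, against $m^{-2}$ for the existing asymptotically unbiased prior. The obstruction to further improvement is the variation of Efron's statistical curvature.

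## 1. Introduction

### 1.1. Background

When little is known about a parameter, a prior is often chosen for the frequentist behaviour of the resulting estimator. Hartigan (1965) took bias as the criterion. A posterior mean typically has bias of order $n^{-1}$, and his asymptotically unbiased prior cancels this term.

Sakai, Matsuda and Kubokawa (2024) extended the construction to non-i.i.d. models, showed that it is governed by an integrability condition, and obtained such a prior for the nested error regression model. Miyata and Yanagimoto (2024) identified models in which the prior is the square of Jeffreys' prior. Yano (2026) removed the same bias term without integrability, by replacing the posterior with the invariant measure of a diffusion.

In some simple models these priors give exactly unbiased estimators, a property studied by Meng and Zaslavsky (2002). For the nested error regression model with $m$ areas, Sakai et al. (2024) obtain bias $o(m^{-1})$ and examine what remains by simulation.

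### 1.2. Motivation and contributions

These results leave open how small the bias can be made, and which prior makes it smallest. A longer Laplace expansion cannot settle the question. A competing prior may depend on the design, oscillate on the scale of the posterior, be discrete, or put most of its mass far from the true parameter. Information inequalities cannot settle it either, because exactly unbiased estimators of variance components exist.

We answer both questions up to a constant factor. Theorem 1 gives the minimum bias over all priors on the variance components, design by design, together with one explicit prior that attains it. For the nested error regression model with area sizes $N_i$ and no covariates, the minimum is of order $m^{-3}\sum_i(N_i-\bar N)^2$. For the design simulated by Sakai et al. (2024), the optimal prior improves on theirs by a factor of order $m$.

The lower bound has two ingredients. The first is that changing to an arbitrary prior with small bias can only add a gradient field to the bias, up to a vanishing *relative* error (Theorem 2). The second is that the bias of our prior stays away from all gradient fields by an amount proportional to the imbalance (Propositions 1 and 2).

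The gradient structure of Bayes estimators is classical for a normal mean (Brown, 1971). It also underlies the theory of second-order admissibility (Ghosh and Sinha, 1981; Hartigan, 1998, 2010), which treats fixed smooth corrections of order $n^{-1}$. Here the competing priors have no smoothness, and the relevant order can be any power of $n$ from $n^{-2}$ downwards.

## 2. Main results

### 2.1. Minimum bias of Bayes estimators

This subsection states the optimality theorem, and the next states the results behind it. The proofs are in Appendix A.

Consider the model
$$Y=X\beta+Z_1u_1+\dots+Z_{p-1}u_{p-1}+\epsilon,$$
where $X$ has full column rank, and $u_k\sim N(0,\theta_k\mathrm{Id})$ and $\epsilon\sim N(0,\theta_p\mathrm{Id})$ are independent. The parameter of interest is $\theta\in\Theta=[0,\infty)^{p-1}\times(0,\infty)$. Throughout, $\beta$ has the flat prior.

Let the $n$ columns of $K$ be an orthonormal basis of the orthogonal complement of the columns of $X$. The posterior of $\theta$ is then the one based on the error contrasts (Harville, 1974):
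$$y=K^{T}Y\sim N_n(0,V_\theta),\qquad V_\theta=\sum_{k=1}^p\theta_kV_k,$$
where $V_k=K^TZ_kZ_k^TK$ for $k<p$ and $V_p=\mathrm{Id}$. The log-likelihood and the information per contrast are
$$\ell(t)=-\tfrac12\log\det V_t-\tfrac12y^TV_t^{-1}y,\qquad I_{kl}(t)=\frac1{2n}\operatorname{tr}(V_t^{-1}V_kV_t^{-1}V_l).$$

A *prior* is any Borel measure $\Pi$ on $\Theta$ such that $f_\Pi(y)=\int e^{\ell}\,d\Pi$ is positive and finite for almost every $y$. Its posterior mean is $\hat\theta_\Pi$, and its bias is $b_\Pi(\theta)=E_\theta\hat\theta_\Pi-\theta$. We write $\|\cdot\|_D$ for the supremum norm on $D$. A quantity is *negligible*, written $O(n^{-\infty})$, if it is $O(n^{-A})$ for every $A$.

We describe the design by its sequential analysis of variance (Henderson, 1953). Let $P_1,\dots,P_p$ be the orthogonal projections such that $P_1+\dots+P_k$ projects onto the range of $V_1+\dots+V_k$. The degrees of freedom are $n_j=\operatorname{tr}P_j$. The $j$th mean square $|P_jy|^2/n_j$ has expectation $\sum_kc_{kj}\theta_k$, where $c_{kj}=\operatorname{tr}(V_kP_j)/n_j$. Define the *imbalance* by
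$$\Delta=\sum_{k=1}^p\operatorname{tr}\{(V_k-\bar V_k)^2\},\qquad \bar V_k=\sum_{j=1}^pc_{kj}P_j. \tag{1}$$

The design may change arbitrarily with $n$, subject to the following conditions.

**Assumption 1.** The number $p$ is fixed, and there is $c_0>0$ such that, for every $k$: (i) $\|V_k\|\le1/c_0$; (ii) $n_k\ge c_0n$; (iii) $P_kV_kP_k\ge c_0P_k$.

Thus each row of the analysis of variance table has a positive share of the degrees of freedom and is informative about its own component. The $V_k$ need not commute, the data need not split into independent clusters, and the number of covariates may grow. Condition (i) gives $\Delta=O(n)$.

The prior we propose is
$$\pi^R(\theta)=\det I(\theta). \tag{2}$$
It is the square of Jeffreys' prior for the restricted likelihood. The latter is familiar as a reference prior (Berger, De Oliveira and Sansó, 2001).

**Theorem 1.** *Suppose Assumption 1 holds, and let $D\subset(0,\infty)^p$ be compact with nonempty interior. There are constants $c,C>0$, depending only on $p$, $c_0$ and $D$, with the following properties.*

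*(i) For large $n$, $\pi^R$ has a proper posterior. Its posterior mean has mean squared error $O(n^{-1})$ on $D$, and*
$$\|b_{\pi^R}\|_D\le C\,\frac{\Delta}{n^3}+O(n^{-\infty}).$$

*(ii) Every sequence of priors $\Pi_n$ with*
$$\sup_{\theta\in D}E_\theta|\hat\theta_{\Pi_n}|^2=O(1) \tag{3}$$
*satisfies*
$$\|b_{\Pi_n}\|_D\ge c\,\frac{\Delta}{n^3}-O(n^{-\infty}). \tag{4}$$

The competitors in (ii) may be tuned to $D$, whereas $\pi^R$ does not depend on $D$.

The bound also applies to estimators that are not defined through a prior. Suppose the parameter space is a compact rectangle and the loss is squared error. By Wald's (1950) complete class theorem, every admissible estimator is then Bayes for some probability measure on the rectangle. Such estimators satisfy (3), which gives the following.

**Corollary 1.** *Under the conditions of Theorem 1, let the parameter space be a compact rectangle in $\Theta$ containing $D$. Every sequence of estimators that are admissible among the functions of $y$ obeys the lower bound (4).*

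### 2.2. Obstruction to further bias reduction

Put $a_k=V_\theta^{-1/2}V_kV_\theta^{-1/2}$. Let $e_{kl}$ be the component of $a_ka_l+a_la_k$ orthogonal to the span of $a_1,\dots,a_p$ in the trace inner product. With $I^{kl}$ denoting the entries of $I^{-1}$, the statistical curvature of Efron (1975), summed over directions, is
$$\gamma^2(\theta)=\frac1{2n}\sum_{k,l,r,s}I^{kr}I^{ls}\operatorname{tr}(e_{kl}e_{rs}).$$
It is constant along rays. It vanishes exactly when the $V_k$ span a quadratic subspace in the sense of Seely (1971).

**Proposition 1.** *Under Assumption 1, uniformly on compact subsets of $(0,\infty)^p$,*
$$b_{\pi^R}(\theta)=n^{-2}B(\theta)+O(\Delta/n^4)+O(n^{-\infty}).$$
*The vector field $B$ is homogeneous of degree one, is $O(\Delta/n)$, and satisfies*
$$\theta^TI(\theta)B(\theta)=\gamma^2(\theta). \tag{5}$$

Consider the closed polygon with successive vertices $\theta,s\theta,s\theta',\theta'$, where $s>1$. The form $(IB)\cdot d\theta$ is scale invariant, so the two nonradial sides cancel. Hence (5) gives
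$$\oint(IB)\cdot d\theta=\{\gamma^2(\theta)-\gamma^2(\theta')\}\log s. \tag{6}$$
Thus $IB$ can satisfy an integrability condition only if the curvature is constant. The next result measures how far it is from constant.

**Proposition 2.** *Under Assumption 1, for every closed ball $D\subset(0,\infty)^p$ there is $c>0$, depending only on $p$, $c_0$ and $D$, such that*
$$\max_D\gamma^2-\min_D\gamma^2\ge c\,\Delta/n.$$

Finally, irregular priors cannot evade the integrability condition.

**Theorem 2.** *Suppose Assumption 1 holds. Let $D\subset(0,\infty)^p$ be a closed ball and $D'$ a smaller concentric ball. If $\Pi_n$ satisfies (3) and $\|b_{\Pi_n}\|_D=O(n^{-1})$, there are smooth functions $W_n$ such that*
$$\big\|b_{\Pi_n}-b_{\pi^R}-n^{-1}I^{-1}\nabla W_n\big\|_{D'}\le n^{-1/4}\,\|b_{\Pi_n}-b_{\pi^R}\|_D+O(n^{-\infty}).$$

The potential $W_n$ is the expected log Bayes factor between the two priors, after both have been localized.

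**Remark 1 (Scope).** Theorem 1 identifies the order of the minimum bias, but not the best constant. It concerns interior parameter values, and in small samples the constraint $\theta_k\ge0$ can be the main source of bias. Designs in which the components are estimated at different rates are not covered.

## 3. Examples

We begin with the designs in which the bias disappears, and then turn to nested error regression and to crossed effects.

**Example 1 (Orthogonal designs).** Suppose $\Delta=0$. Then $V_\theta=\sum_j\lambda_jP_j$ with $\lambda_j=\sum_kc_{kj}\theta_k$, and $\pi^R\propto\prod_j\lambda_j^{-2}$. On the enlarged parameter space $\{\lambda_j>0\text{ for all }j\}$, the $\lambda_j$ have independent inverse gamma posteriors with means $|P_jy|^2/n_j$. The posterior mean is therefore the analysis of variance estimator, which is exactly unbiased. The case $p=1$ is the variance estimator in the linear regression example of Sakai et al. (2024).

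**Example 2 (Nested error regression model).** Let $p=2$ and $\theta=(\tau^2,\sigma^2)$. Suppose there are $m$ areas of bounded sizes $N_i$, a positive proportion of which exceed one, and a fixed number $q$ of covariates. Let $P_Z$ be the projection onto the area indicators, and let $\rho_1,\dots,\rho_q$ be the eigenvalues of $(X^TX)^{-1}X^TP_ZX$. Assumption 1 holds for large $m$ if each $\rho_j$ either equals one, as for an area-level covariate, or is bounded away from one.

Here $\Delta$ is the sum of squared deviations of the nonzero eigenvalues of $V_1$ from their mean. The covariates cause a perturbation of bounded rank, so
$$\Delta=\sum_{i=1}^m(N_i-\bar N)^2+O(1),$$
with no error term when $q=0$. If the variance of the area sizes stays positive, no prior satisfying (3) has bias $o(m^{-2})$ on $D$. If $r\le m/2$ areas of a balanced design each lose one unit, and $r\to\infty$, the minimum bias has order $r/m^3$.

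**Example 3 (Balanced nested error regression model).** In Example 2, let $N_i\equiv N_0$. Suppose the $\rho_j$ converge and at least one limit lies in $(0,1)$. This holds almost surely for the covariates simulated by Sakai et al. (2024). The eigenvalues $d_j$ of $V_1$ take the values $0$, $N_0$ and $N_0(1-\rho_j)$. Thus $\Delta\sim N_0^2\sum_{\rho_j<1}\rho_j^2$, and $\pi^R$ has bias of the optimal order $m^{-3}$.

The prior of Sakai et al. (2024) is $\pi^S=\sigma^{-4}(\sigma^2+N_0\tau^2)^{-2}$. By the Cauchy–Binet formula,
$$\pi^R\propto\sum_{i<j}\frac{(d_i-d_j)^2}{(\sigma^2+d_i\tau^2)^2(\sigma^2+d_j\tau^2)^2}.$$
Consequently $\nabla\log(\pi^R/\pi^S)=m^{-1}\nabla F+O(m^{-2})$, where
$$F=\sum_{j=1}^q\frac{(1-\rho_j)^2(\sigma^2+N_0\tau^2)^2+\rho_j^2\sigma^4/(N_0-1)}{\{\sigma^2+N_0(1-\rho_j)\tau^2\}^2}.$$
Lemma A.1 and Proposition 1 now give $b_{\pi^S}=-(nm)^{-1}I^{-1}\nabla F+O(m^{-3})$. The limit of $F$ is a rational function with a pole, so it is not constant on $D$. Hence $\|b_{\pi^S}\|_D$ has exact order $m^{-2}$.

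**Example 4 (Crossed random effects).** Take an intercept and two crossed factors with $m$ levels each. Every level has a fixed number $r\ge3$ of observations, with at most one per cell. Let $r=s_1\ge s_2\ge\cdots$ be the singular values of the incidence matrix, and suppose $s_2$ is bounded away from $r$. The nonzero eigenvalues of $P_2V_2P_2$ are $r-s_i^2/r$ for $i\ge2$, so Assumption 1 holds.

The squared Frobenius norm of $V_1V_2-V_2V_1$ is $2\sum_is_i^2(r^2-s_i^2)\asymp m$. It is also $O(\Delta)$, because the $\bar V_k$ commute. The minimum bias therefore has order $m^{-2}$, although all levels are equally replicated.

## Appendix A. Proofs of the main results

Assumption 1 is in force and $n$ is large. Constants $c,C$ may change from line to line. Estimates are uniform for the true parameter in compact subsets of $(0,\infty)^p$. We write $\delta=\Delta/n$, $|A|_2=\{n^{-1}\operatorname{tr}(A^TA)\}^{1/2}$, and $\langle\cdot\rangle$ for a posterior expectation.

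### A.1. Expansions for smooth priors

Let $\eta(t)=\nabla\{(2n)^{-1}\log\det V_t\}$, so that $\nabla\eta=-I$ and $I(t)t=\eta(t)$. The matrix $(c_{kj})$ is bounded and triangular, with diagonal entries at least $c_0$. Hence
$$\Big|\sum_kx_kV_k\Big|_2\ge\Big|\sum_kx_k\bar V_k\Big|_2\ge c|x|.$$
The eigenvalues of $I$ are therefore bounded above and away from zero on compact subsets of $\Theta$. The Kullback–Leibler divergence is the Bregman divergence of $-\frac12\log\det V_t$, so on such sets it is of exact order $n|t-\theta|^2$.

By a *trace* we mean a quantity $n^{-1}\operatorname{tr}(V_\theta^{-1}V_{k_1}\cdots V_\theta^{-1}V_{k_j})$. Let $\xi$ collect as many of the variables $n^{-1/2}\{\partial^\alpha\ell(\theta)-E_\theta\partial^\alpha\ell(\theta)\}$ as are needed. These are centred Gaussian quadratic forms. Their cumulants of order $j\ge2$ are $n^{1-j/2}$ times fixed linear combinations of traces. Their cumulant series converges geometrically on a ball of radius $c\sqrt n$.

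On a compact convex set $\Theta_0\subset\Theta$, Sobolev's inequality shows that $\sup_tn^{-1/2}|\nabla\ell(t)-E_\theta\nabla\ell(t)|$ has bounded moments. Hence there is a random variable $H\ge0$, with bounded moments of all orders, such that
$$-H-Cn|t-\theta|^2\le\ell(t)-\ell(\theta)\le H-cn|t-\theta|^2\qquad(t\in\Theta_0). \tag{A.1}$$

Put $U=n^{-1/2}I^{-1}\nabla\ell(\theta)$. Let $\Xi$ be the residual of $n^{-1/2}\{\nabla^2\ell(\theta)+nI\}$ after linear regression on $U$. Then $E(\Xi_{kl}\Xi_{rs})=\operatorname{tr}(e_{kl}e_{rs})/(2n)$.

Call a prior density $\pi=e^u$ *regular* if it is homogeneous of degree $-2p$, satisfies $\pi(t)\le Ct_p^{-2p}$, and has $u$ and all derivatives of $u$ locally bounded on $\Theta$, uniformly in $n$. Both $\pi^R$ and $\pi^S$ are regular.

**Lemma A.1.** *Let $\pi$ be regular. Its posterior is proper, and restricting $\pi$ to a fixed compact convex neighbourhood of $\theta$ changes $\hat\theta_\pi$ negligibly in $L^2$.*

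*After this restriction, for every $A$ there is $J$ such that, off an event of negligible probability, the posterior density of $h=\sqrt n(t-\theta)$ is*
$$\varphi_I(h-U)\Big\{1+\sum_{j=1}^Jn^{-j/2}q_j(h,\xi)\Big\}+O\{n^{-A}(1+|h|)^{-p-2}\}. \tag{A.2}$$
*Here $\varphi_I$ is the $N(0,I^{-1})$ density, and the $q_j$ are polynomials with bounded coefficients.*

*For every $J$,*
$$b_\pi=\sum_{j=1}^Jn^{-j}B_j+O(n^{-J-1}), \tag{A.3}$$
*where each $B_j$ is a fixed polynomial in traces, $1/\det I$ and derivatives of $u$. Moreover $B_1=I^{-1}\nabla\log(\pi/\pi^R)$, and*
$$\hat\theta_\pi=\theta+n^{-1/2}U+n^{-1}(I^{-1}\Xi U+B_1)+O(n^{-3/2}) \tag{A.4}$$
*in every $L^r$ with $r<\infty$.*

*Proof.* Let $w=2+|y|^2/n+n/|P_py|^2$. This variable has bounded moments, and it exceeds a large constant with negligible probability. By interlacing, $\det V_t\ge t_p^n(1+c_0t_k/t_p)^{n_k}$ for $k<p$. Also $y^TV_t^{-1}y\ge|P_py|^2/t_p$. It follows that
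$$\ell(t)\le Cn\log w-cn\log(|t|+1/t_p)\qquad(t\in\Theta),$$
whereas $\ell\ge-Cn\log w$ on $[w,2w]^p$. For large $C'$, the posterior integral of $1+|t|$ over $\{|t|+1/t_p>w^{C'}\}$ is thus exponentially small. In particular the posterior is proper and $\hat\theta_\pi$ has bounded moments. Together with (A.1), this proves the assertion on restriction, in every $L^r$.

Now work on the event $\{H+|\xi|\le n^{1/200},\ |y|^2\le Cn\}$. By (A.1), the region $|h|>n^{1/100}$ contributes only to the remainder in (A.2). On its complement, Taylor's formula writes the log posterior, up to a constant and an arbitrarily high-order remainder, as
$$h^TIU-\tfrac12h^TIh+\sum_{j\ge1}n^{-j/2}p_j(h,\xi).$$
The polynomial $p_j$ contains only terms of total degree $j$ or $j+2$. Exponentiating and normalizing gives (A.2), with $q_j$ of the same parity as $j$.

The coefficient of $n^{-j/2}$ in $\hat\theta_\pi-\theta$ is therefore a polynomial in $\xi$ of the same parity as $j$. By the cumulant formula, a moment of $\xi$ of degree $j$ contains only powers $n^{-i/2}$ with $i\equiv j \pmod 2$. This proves (A.3).

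Finally, let $T_{krs}=\operatorname{tr}(a_ka_ra_s)/(2n)$, which is symmetric in its indices. With repeated indices summed, direct differentiation gives
$$\partial_sI_{kr}=-2T_{krs},\qquad n^{-1}E\,\partial_{krs}\ell=4T_{krs},\qquad n^{-1/2}(\partial_{kr}\ell+nI_{kr})=\Xi_{kr}-2T_{krs}U_s.$$
The first correction to the posterior mean of $h$ is $n^{-1/2}I^{-1}$ times the average of $\nabla_hp_1$ under $N(U,I^{-1})$. In this average the terms quadratic in $U$ cancel. Its $k$th component is $(\Xi U)_k+2T_{krs}I^{rs}+\partial_ku$. Since $\partial_k\log\pi^R=-2T_{krs}I^{rs}$ and $E(\Xi U)=0$, we obtain (A.4) and the formula for $B_1$. ∎

The symmetry of $T$ also gives
$$\sum_s\partial_s(\pi^RI^{ks})=0\qquad(k=1,\dots,p). \tag{A.5}$$

### A.2. Proof of Proposition 1

For $\pi=\pi^R$ we have $B_1=0$, and every $B_j$ is a polynomial in traces and $1/\det I$. Replacing each $V_k$ by a block diagonal matrix of copies of itself leaves all traces unchanged. To prove an identity for the $B_j$, we may therefore let $n\to\infty$ with the traces held fixed. For the model with matrices $\bar V_k$, this device and the exact unbiasedness in Example 1 show that all $B_j$ vanish. Indeed, truncating the inverse gamma posteriors to a neighbourhood of the true value has a negligible effect.

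Now compute a trace along the path $\bar V_k+s(V_k-\bar V_k)$, $0\le s\le1$. Its derivative at $s=0$ vanishes, because $\operatorname{tr}\{(V_k-\bar V_k)P_j\}=0$ for all $j$ and $k$. Its second derivative is $O(\delta)$, by the Cauchy–Schwarz inequality and the bounds on operator norms. Hence
$$\text{each trace differs by }O(\delta)\text{ from its value for the matrices }\bar V_k. \tag{A.6}$$
It follows that $B_j=O(\delta)$ for every $j$. By (A.3), this proves the stated expansion with $B=B_2$.

To identify $B$, we use the duality between posterior means and sampling expectations (see Noorbaloochi and Meeden, 2015). Hold the traces fixed, restrict $\pi^R$ to a ball, and let $\psi$ be a smooth function supported in its interior. The defining property of the posterior mean gives
$$\int E_\theta\{\psi(\hat\theta)(\hat\theta-\theta)\}\,\pi^R(\theta)\,d\theta=0.$$
By (A.1), the integrand and $\bar\psi(\theta)=E_\theta\psi(\hat\theta)$ are negligible outside any neighbourhood of the support of $\psi$.

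Regress $\psi(\hat\theta)$ and $\hat\theta$ on the score. Their covariances with the score are $\nabla\bar\psi$ and $\mathrm{Id}+\nabla b$. The variables $\Xi$ and $U$ converge, with all moments, to independent Gaussian variables. Writing $\Gamma=E(\Xi I^{-1}\Xi)$, we thus obtain from (A.4) that
$$E_\theta\{\psi(\hat\theta)(\hat\theta-\theta)\}=\bar\psi\,b+n^{-1}(\mathrm{Id}+\nabla b)I^{-1}\nabla\bar\psi+n^{-2}I^{-1}\Gamma I^{-1}\nabla\psi+o(n^{-2}).$$
By (A.2), $\nabla b=E\{(\hat\theta-\theta)\nabla\ell^T\}-\mathrm{Id}$ has a uniform expansion in powers of $n^{-1/2}$ with continuous coefficients. Since $b=O(n^{-2})$, integrating this expansion along segments shows that $\nabla b=O(n^{-2})$. The integral of $I^{-1}\nabla\bar\psi$ against $\pi^R$ is negligible by (A.5). Comparing the terms of order $n^{-2}$ and integrating by parts, we obtain
$$B(\theta)_k=\frac1{\pi^R}\sum_s\partial_s\{\pi^R(I^{-1}\Gamma I^{-1})_{ks}\}.$$
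This is homogeneous of degree one.

Euler's identity gives $(\nabla^2\ell)\theta=-2\nabla\ell-n\eta$. Hence $\Xi\theta=0$ and $\Gamma\theta=0$. Multiply the last display by $\eta_k=(I\theta)_k$, sum over $k$, and use $\nabla\eta=-I$. The result is $\theta^TIB=\operatorname{tr}(I^{-1}\Gamma)=\gamma^2$. ∎

### A.3. Proof of Proposition 2

We may assume $\delta>0$. We compare the curvature at two points and then use analytic continuation.

**Lemma A.2.** *At $\theta^0=(0,\dots,0,1)$ we have $\gamma^2(\theta^0)\ge c\delta$.*

*Proof.* Write $\gamma=\gamma(\theta^0)$, and let $\mathcal V$ be the span of the $V_k$. Call a symmetric matrix *near* if its operator norm is $O(1)$ and its $|\cdot|_2$-distance from $\mathcal V$ is $O(\gamma)$. The projection of a near matrix onto $\mathcal V$ has bounded coefficients. Since $V_{\theta^0}=\mathrm{Id}$, each $V_kV_l+V_lV_k$ is near. It follows that if $A$ and $A'$ are near, then so are $AA'+A'A$, $AA'A$ and each fixed power of $A$.

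We claim that if $A$ is near and has spectrum in $\{0\}\cup[c_0,1/c_0]$, then the projection onto its range is near. The matrices $\mathrm{Id},A,\dots,A^p$ are near and $\dim\mathcal V=p$. So there is a real polynomial $Q$ of degree at most $p$, with coefficient vector of length one, such that $|Q(A)|_2=O(\gamma)$.

Fix $p+1$ disjoint contours, each surrounding $[c_0,1/c_0]$ but not $0$. One of them stays a fixed distance from all zeros of $Q$, and on it $|Q|\ge c$. Integrate the identity
$$\frac1{\zeta-x}=\frac{Q(\zeta)-Q(x)}{Q(\zeta)(\zeta-x)}+\frac{Q(x)}{Q(\zeta)(\zeta-x)}$$
over this contour, with $x=A$. This expresses the range projection as a polynomial in $A$ with bounded degree and coefficients, plus $Q(A)$ times a bounded matrix. The claim follows.

Apply the claim successively to
$$P_kV_kP_k=\Big(\mathrm{Id}-\sum_{j<k}P_j\Big)V_k\Big(\mathrm{Id}-\sum_{j<k}P_j\Big).$$
It shows that $P_j=\sum_kM_{jk}V_k+O(\gamma)$ in $|\cdot|_2$, for a bounded $p\times p$ matrix $M$. The $P_j$ are mutually orthogonal and $|P_j|_2^2\ge c_0$. So $M$ has a bounded inverse when $\gamma$ is small, and then $\delta\le C\gamma^2$. When $\gamma$ is not small, the same inequality follows from $\delta\le C$. ∎

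**Lemma A.3.** *For small $\varepsilon>0$ and $\theta^\varepsilon=(\varepsilon,\varepsilon^2,\dots,\varepsilon^p)$, we have $\gamma^2(\theta^\varepsilon)\le C\varepsilon\delta$, with $C$ independent of $\varepsilon$.*

*Proof.* Let $A_j=P_jV_jP_j$, with inverse powers taken on the range of $P_j$. Put $G=\sum_j\varepsilon^{-j/2}A_j^{-1/2}$ and $\tilde V_k=\varepsilon^kGV_kG$. Curvature is unchanged by invertible linear transformations of the data and of the parameter. So $\gamma^2(\theta^\varepsilon)$ is the curvature of the model with matrices $\tilde V_k$ at $(1,\dots,1)$.

The $(i,j)$ block of $\tilde V_k$ is
$$\varepsilon^{k-(i+j)/2}A_i^{-1/2}V_kA_j^{-1/2}.$$
It vanishes unless $i,j\le k$. It equals $P_k$ if $i=j=k$, and otherwise carries a factor of at most $\varepsilon^{1/2}$. Moreover $|A_j^{-1/2}-c_{jj}^{-1/2}P_j|_2\le C\delta^{1/2}$.

Thus $\|\tilde V_k-P_k\|\le C\varepsilon^{1/2}$, and $\tilde V_k$ is within $C(\varepsilon\delta)^{1/2}$ of the span of the $P_j$ in $|\cdot|_2$. The proof of (A.6) applies to this model with constants independent of $\varepsilon$. The curvature is a polynomial in traces and $1/\det I$, and it vanishes for the span of the $P_j$. This proves the lemma. ∎

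Fix $\varepsilon$ so small that $\gamma^2(\theta^0)-\gamma^2(\theta^\varepsilon)\ge c\delta$. Take a compact convex subset of $\Theta$ containing $D$, $\theta^0$ and $\theta^\varepsilon$. On a fixed complex neighbourhood of this set, $V_\theta^{-1}$ and $1/\det I$ remain bounded and (A.6) remains valid. So $\gamma^2/\delta$ is holomorphic and bounded there, uniformly over designs.

Suppose its oscillation on $D$ tended to zero along a sequence of designs. By Montel's theorem and the identity theorem, a subsequence would converge to a constant. This contradicts the choice of $\varepsilon$, and Proposition 2 follows. ∎

### A.4. Proof of Theorem 2

Choose concentric closed balls $D\supset D_1\supset D_2\supset D_3\supset D_4\supset D'$ with strictly decreasing radii. We first localize the prior. We then bound its mass on the scale $n^{-1/2}$, and finally compare it with $\pi^R$ on that scale.

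**Lemma A.4.** *For large $n$, the conditioned prior $\Pi_n'=\Pi_n(\cdot\mid D_1)$ is well defined. For every open ball $O\subset D_1$ we have $n^{-1}\log\Pi_n'(O)\to0$. Moreover, $\|b_{\Pi_n}-b_{\Pi_n'}\|_{D_2}$ is negligible.*

*Proof.* We begin with a concentration bound that is uniform over all of $\Theta$. For $t_p=1$, write $V_t=\mathrm{Id}+FF^T$ with $F=(\sqrt{t_1}V_1^{1/2},\dots,\sqrt{t_{p-1}}V_{p-1}^{1/2})$. Expanding $\det(V_t+yy^T)$ and $\det V_t$ in principal minors gives the classical identity
$$y^TV_t^{-1}y=\frac{\sum_S\det(F_S^TF_S)\operatorname{dist}(y,\operatorname{col}F_S)^2}{\sum_S\det(F_S^TF_S)},$$
where $S$ runs over sets of columns. Group these sets by the number of columns taken from each block. This shows that $V_t^{-1}$ lies in the convex hull of at most $(n+1)^p$ matrices between $0$ and $\mathrm{Id}$ that do not depend on $t$.

On $\Theta$ we have $\theta\cdot\eta(t)\asymp|\eta(t)|\asymp1/t_p$. The chi-squared tail bound, a union bound and homogeneity therefore show that, off an event of negligible probability,
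$$\big|\tfrac12y^TV_t^{-1}y-n\,\theta\cdot\eta(t)\big|\le\varepsilon_n\,n\,\theta\cdot\eta(t)\quad\text{for all }t\in\Theta, \tag{A.7}$$
where $\varepsilon_n=n^{-1/4}$.

Define
$$\Lambda_n(\theta)=n^{-1}\log\int e^{-n\theta\cdot\eta(t)}(\det V_t)^{-1/2}\,\Pi_n(dt),$$
and define $\Lambda_n^+$ in the same way with the extra weight $1+\sum_kt_k$. Both functions are convex and decreasing in each coordinate. On the event (A.7),
$$\Lambda_n\{(1+\varepsilon_n)\theta\}\le n^{-1}\log f_{\Pi_n}(y)\le\Lambda_n\{(1-\varepsilon_n)\theta\}. \tag{A.8}$$
In particular $\Lambda_n$ is finite near $D$.

We next bound its gradient. Fix $s>1$ and $\theta$ with $\theta,s\theta\in D$. The vector $\sqrt s\,y$ has the law corresponding to $s\theta$. By (3) and the Paley–Zygmund and Markov inequalities, there is a $y$ that satisfies (A.7), $\hat\theta_p(y)\ge c$ and $\hat\theta_p(\sqrt s\,y)\le C$. For this $y$,
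$$C\,\frac{f_{\Pi_n}(\sqrt s\,y)}{f_{\Pi_n}(y)}\ge\Big\langle t_p\,e^{-(s-1)y^TV_t^{-1}y/2}\Big\rangle\ge\frac c2\,e^{-Cn}.$$
The last inequality retains only the region $t_p\ge c/2$. By (A.8) and convexity, the radial derivative of $\Lambda_n$ at $s\theta$ is bounded. All partial derivatives have the same sign, so $\nabla\Lambda_n$ is locally bounded in the interior of $D$.

It suffices to prove the lemma along a subsequence of any given subsequence. After rescaling $\Pi_n$, we may assume that $\Lambda_n\to\Lambda$ locally uniformly in the interior of $D$, and that $\eta\to\eta_\infty$ locally uniformly on $\Theta$. Choosing $y$ in (A.7) with $|\hat\theta|\le C$ gives
$$\Lambda_n^+\{(1+\varepsilon_n)\theta\}\le\Lambda_n\{(1-\varepsilon_n)\theta\}+O(n^{-1}).$$
Hence $\Lambda_n^+\to\Lambda$ as well. If $\Lambda$ is differentiable at $\theta$, Chernoff's bound shows that on (A.7), for every $a>0$,
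$$\big\langle(1+|t|)\,\mathbf 1\{|\eta(t)+\nabla\Lambda(\theta)|>a\}\big\rangle\le e^{-c_an}. \tag{A.9}$$

For $y$ with $|\hat\theta|\le C$, half of the posterior mass lies in a fixed bounded set. With (A.9) and $|\eta(t)|\asymp1/t_p$, this shows that $-\nabla\Lambda(\theta)=\eta_\infty(t^*)$ for some $t^*\in\Theta$. The map $-\eta$ is the gradient of a convex function that is strongly convex near $t^*$. Therefore
$$|\eta(t)-\eta(t^*)|\ge c\min(|t-t^*|,1)\qquad(t\in\Theta).$$
By (A.9), $\hat\theta\to t^*$ in probability, and by (3) also in mean. Since the bias tends to zero, $t^*=\theta$.

Thus $\nabla\Lambda=-\eta_\infty$ almost everywhere, and hence everywhere, in the interior of $D$. So (A.9) holds uniformly on $D_1$, and the posterior integral of $1+|t|$ outside any fixed ball about $\theta$ is exponentially small. Off the event (A.7) we use (3) and the Cauchy–Schwarz inequality. This proves the assertion on biases.

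Finally, let $O$ be the ball of small radius $a$ about $\theta\in D_1$. Its posterior mass tends to one, so (A.7) and (A.8) give
$$n^{-1}\log\Pi_n(O)=\Lambda_n(\theta)+(2n)^{-1}\log\det V_\theta+\tfrac12+O(a)+o(1).$$
The sum of the first two terms is asymptotically constant in $\theta$. Cover $D_1$ by finitely many such balls and let $a\to0$. This proves the remaining assertions. ∎

The lemma also applies to $\pi^R$, by Lemma A.1. From now on, $\Pi$ and $\pi$ denote $\Pi_n$ and $\pi^R$ conditioned on $D_1$. Define the redundancies (cf. Clarke and Barron, 1990) and their difference by
$$R_\Pi(\theta)=E_\theta\{\ell(\theta)-\log f_\Pi(y)\},\qquad W=R_\pi-R_\Pi=E_\theta\log(f_\Pi/f_\pi).$$
Being a Kullback–Leibler divergence, $R_\Pi$ is nonnegative. Restricting the prior to a ball and using Jensen's inequality gives, for $\theta\in D_1$,
$$R_\Pi(\theta)\le-\log\Pi\{|t-\theta|\le a\}+Cna^2. \tag{A.10}$$
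By Lemma A.4, $R_\Pi=o(n)$ uniformly on $D_2$. By (A.1), $R_\pi=\frac p2\log n+O(1)$.

**Lemma A.5.** *The gradients of $R_\Pi$, $R_\pi$ and $W$ are bounded on $D_3$, uniformly in $n$.*

*Proof.* The argument is the same for both priors, so write $R=R_\Pi$. The Gaussian heat equation $\partial_kE_\theta F(y)=\frac12E_\theta\operatorname{tr}(V_k\nabla^2F)$ gives
$$\partial_kR=nE_\theta\langle\eta_k(t)-\eta_k(\theta)\rangle-\tfrac12E_\theta\operatorname{tr}\{V_k\operatorname{Cov}(V_t^{-1}y\mid y)\}.$$
The bias is $O(n^{-1})$, and the event $|y|^2>Cn$ contributes negligibly. Hence, on $D_2$,
$$|\nabla R|\le C+CnE_\theta\langle|t-\theta|^2\rangle.$$
With $c$ as in (A.1), Jensen's inequality gives
$$\tfrac c2nE_\theta\langle|t-\theta|^2\rangle\le E_\theta\log\big\langle e^{cn|t-\theta|^2/2}\big\rangle\le EH+R(\theta)+\log\int e^{-cn|t-\theta|^2/2}\,\Pi(dt).$$
Cover $D_1$ by balls of radius $n^{-1/2}$ about a maximal $n^{-1/2}$-separated set, and apply (A.10) to each. For a constant $c'>0$, we obtain on $D_2$ that
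$$|\nabla R(\theta)|\le C+C\max_{t\in D_1}\{R(\theta)-R(t)-c'n|t-\theta|^2\}. \tag{A.11}$$
In particular $G=|\nabla R|/n$ is uniformly $o(1)$ on $D_2$, and the maximum is attained within distance $o(1)$ of $\theta$.

As in Ekeland's variational principle, let $\theta^*$ maximize $G-\frac{c'}2\operatorname{dist}(\cdot,D_3)$ over $D_2$. Then $\operatorname{dist}(\theta^*,D_3)=o(1)$, and $G(t)\le G(\theta^*)+\frac{c'}2|t-\theta^*|$ on $D_2$. Integrating along a segment bounds the maximum in (A.11) at $\theta^*$ by $nG(\theta^*)^2/(2c')$. Thus
$$G(\theta^*)\le C/n+CG(\theta^*)^2.$$
Since $G(\theta^*)=o(1)$, we conclude that $\sup_{D_3}G\le G(\theta^*)\le2C/n$. ∎

Fix $\theta_0\in D_4$. All estimates below are uniform in this point. Use the local coordinate $x=\sqrt n\,I(\theta_0)^{1/2}(t-\theta_0)$, and put
$$L=n^{1/10},\qquad d=n^{1/20},\qquad\kappa=Ln^{-1/2}=n^{-2/5}.$$
Let $q$ be the posterior density of $x$ under $\pi$. Let $\mu$ be the image, in this coordinate, of the measure
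$$e^{-W(\theta_0)}\,n^{p/2}\{\det I(\theta_0)\}^{1/2}\,\Pi(dt)/\pi(t).$$
Then
$$M:=\int q\,d\mu=e^{-W(\theta_0)}f_\Pi/f_\pi,\qquad E_\theta\log M=W(\theta)-W(\theta_0),$$
and the posterior under $\Pi$ is $q\,d\mu/M$. By (A.10) and Lemma A.5, unit balls in $\{|x|\le c\sqrt n\}$ have bounded $\mu$-mass. The total mass of $\mu$ is at most $e^{o(n)}$.

Suppose the true parameter has local coordinate $s$, with $|s|\le5L$. By (A.1), on the image of $D_1$,
$$ce^{-2H-C|x-s|^2}\le q(x)\le Ce^{2H-c|x-s|^2}. \tag{A.12}$$
Put $S=I(\theta_0)^{1/2}U$, and let $\varphi$ be the standard normal density. Since $I(\theta)=I(\theta_0)+O(\kappa)$, expanding the Gaussian factor in (A.2) gives
$$q(x)=\varphi(x-s-S)\{1+\kappa Q(x-s-S,\xi)\}+O\{n^{-A}(1+|x-s|)^{-p-2}\}. \tag{A.13}$$
This holds off an event of negligible probability. For each $A$, the polynomial $Q$ has bounded degree and bounded nonrandom coefficients.

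Define
$$\nu=\chi\cdot(\mu-\mathrm{Leb}),\qquad\chi(x)=\min\{1,(3L-|x|)_+\},\qquad v=\varphi*\nu.$$

**Lemma A.6.** *We have $\|v\|_\infty\to0$.*

*Proof.* The function $v$ is negligible for $|x|>4L$. The function $\chi$ is Lipschitz, and the masses of unit balls are bounded. So it suffices to show that $\mu(x_n+\cdot)$ converges vaguely to Lebesgue measure, for any sequence of base points $\theta_0$ and any $|x_n|\le4L$.

Let $\mu_\infty$ be a subsequential limit. Fix $s$, and take the true parameter with local coordinate $x_n+s$. By (A.12) and (A.13), $M$ converges in law to $(\varphi*\mu_\infty)(s+\mathcal N)$, with $\mathcal N$ standard normal. Also $\log M\le2H+C$, and $E\log M\to0$ by Lemma A.5. Fatou's lemma shows that $\mu_\infty\ne0$.

The lower bound in (A.12) now gives $\log M\ge-2H-C_s$, so $\log M$ is uniformly integrable. Therefore $\varphi*\log(\varphi*\mu_\infty)=0$. The logarithm has at most quadratic growth, and convolution with $\varphi$ is injective on tempered distributions. Applying injectivity twice shows that $\mu_\infty$ is Lebesgue measure. ∎

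Put $g=\log(1+v)$. Every derivative of $v$ or $g$ is bounded uniformly in $n$ and has $L^1$ norm $O(L^p)$. Write
$$\|F\|_r=\sup_{|x|\le r}|F(x)|,\qquad e(r)=\|\varphi*g\|_r.$$
We write $a\prec b$ if, for every $\varepsilon,A>0$, we have $a\le n^\varepsilon b+n^{-A}$ for all large $n$.

If all derivatives of $F$ are bounded uniformly in $n$, then
$$\|\partial^\alpha F\|_r\prec\|F\|_{r+1}. \tag{A.14}$$
Indeed, for $0<a\le1$, Taylor's formula bounds the left side by $C_J(a^{-|\alpha|}\|F\|_{r+1}+a^{J-|\alpha|})$. Take $a$ to be a small negative power of $n$, and then take $J$ large.

The next lemma controls the nonlinearity. Smoothing can hide oscillations of $v$, but only up to the square root of the size of the smoothed function.

**Lemma A.7.** *Uniformly in $r$, we have $\|v\|_r^2+\|\varphi*v\|_r\prec e(r+d)$.*

*Proof.* Fix $A$ and a small $\varepsilon>0$. Put $a=\max\{e(r+d),n^{-A}\}$, which tends to zero, and $\lambda=\{\log(1/a)\}^{1/2}$. Let $k_0$ have Fourier transform $\psi(\omega/\lambda)$, where $\psi$ is smooth, equals one on the unit ball, and vanishes outside the ball of radius $1+\varepsilon$. Define $k_1$ and $k_2$ by
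$$\hat k_1=\hat k_0\,e^{|\omega|^2/2},\qquad\hat k_2=(1-\hat k_0)\,e^{-|\omega|^2/2}.$$
Then
$$v=k_0*(v-g)+k_1*(\varphi*g)+k_2*\nu.$$

The kernel $k_0$ has bounded $L^1$ norm and uniformly rapidly decreasing tails. Integration by parts in the inversion formula gives, for every $J$,
$$|k_1(x)|\le C_J\lambda^{C_J}a^{-(1+\varepsilon)^2/2}(1+|x|)^{-J},\qquad|k_2(x)|\le C_J\lambda^{C_J}a^{1/2}(1+|x|)^{-J}.$$
We have $|v-g|\le v^2$, and $|\nu|$ is bounded on unit balls. The contributions from distances greater than $\sqrt d$ are negligible. Thus, whenever $r'+\sqrt d\le r+d$,
$$\|v\|_{r'}\le C\|v\|_{r'+\sqrt d}^2+Ca^{1/2-2\varepsilon}.$$

By Lemma A.6, the first term on the right is at most $\frac12\|v\|_{r'+\sqrt d}$. Iterating $\lfloor\sqrt d/2\rfloor$ times gives
$$\|v\|_{r+d/2}^2\le Ca^{1-4\varepsilon}\le Cn^{4A\varepsilon}a.$$
Since $\varepsilon$ may be chosen after $A$, this says that $\|v\|_{r+d/2}^2\prec e(r+d)$. Finally,
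$$\|\varphi*v\|_r\le e(r)+\|v\|_{r+d/2}^2+O(n^{-\infty}).\qquad∎$$

**Lemma A.8.** *If $\theta$ has local coordinate $s$ with $|s|\le r\le L$, then*
$$|W(\theta)-W(\theta_0)-(\varphi*g)(s)|\prec\kappa\,e(r+2d). \tag{A.15}$$
*Moreover, at $\theta_0$,*
$$|\nabla W-nI(b_\Pi-b_\pi)|\prec\sqrt n\,\kappa\,e(2d). \tag{A.16}$$

*Proof.* Fix $A$. A *linear term* is a finite sum $\sum_\alpha c_\alpha(\xi)\,\partial^\alpha v(s+S)$, where the $c_\alpha$ are polynomials with bounded degree and bounded nonrandom coefficients.

Put $\bar x=\int xq(x)\,dx$. A polynomial times $\varphi$ is a linear combination of derivatives of $\varphi$. By (A.12), the region where $\chi\ne1$ contributes negligibly. Thus (A.13) gives, for linear terms $\mathcal L_1$ and $\mathcal L_2$,
$$M=1+v(s+S)+\kappa\mathcal L_1+O(n^{-A}),$$
$$\int(x-\bar x)q\,d\mu=\nabla v(s+S)+\kappa\mathcal L_2+O(n^{-A}).$$
Off an event of negligible probability, we also have $|S|\le d-1$ and $|\kappa\mathcal L_1|\le1/4$. Taking the logarithm of the first expression, and the ratio of the two, yields
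$$\log M=g(s+S)+\kappa\mathcal L_1+\mathcal R_1,$$
$$\sqrt n\,I(\theta_0)^{1/2}(\hat\theta_\Pi-\hat\theta_\pi)=\nabla g(s+S)+\kappa\mathcal L_2+\mathcal R_2,$$
where
$$|\mathcal R_i|\le C\kappa(1+|\xi|)^C\max_{|\alpha|\le C}\|\partial^\alpha v\|_{r+d-1}^2+O(n^{-A}).$$
By (A.14) and Lemma A.7, the expectation of the first part of this bound is $\prec\kappa e(r+2d)$. The exceptional event contributes negligibly, because $|\log M|\le C(H+n)$ and both posterior means are bounded.

It remains to take expectations of the other terms. The covariance matrix of $S$ is $\mathrm{Id}+O(\kappa)$, and the cumulants of $\xi$ of order at least three are $O(n^{-1/2})$. Expand and differentiate the cumulant series. For $|\omega|\le n^{1/100}$ and any prescribed $A'$, this gives
$$E(\xi^\beta e^{i\omega\cdot S})=e^{-|\omega|^2/2}Q_\beta(i\omega)+O(n^{-A'}),$$
where $Q_\beta$ is a polynomial with bounded degree and coefficients. Coefficient by coefficient, $Q_0=1+O(\kappa)$. The polynomial corresponding to the factor $S$ is $i\omega+O(\kappa)$.

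Let $F$ be $v$, $g$ or one of their derivatives. Then $|\hat F(\omega)|\le C_JL^p(1+|\omega|)^{-J}$ for every $J$. Fourier inversion therefore gives
$$E\{\xi^\beta F(s+S)\}=Q_\beta(\partial)(\varphi*F)(s)+O(n^{-A}).$$

Up to $O(n^{-A})$, the expectation of a linear term is thus a bounded combination of derivatives of $\varphi*v$ at $s$. By (A.14) and Lemma A.7, this combination is $\prec e(r+2d)$. Likewise, $Eg(s+S)$ equals $(\varphi*g)(s)$, and both $E\nabla g(s+S)$ and $E\{Sg(s+S)\}$ equal $\nabla(\varphi*g)(s)$, up to $O(n^{-A})$ and errors $\prec\kappa e(r+1)$. Since $A$ is arbitrary, (A.15) follows.

At $s=0$, differentiation under the expectation gives $n^{-1/2}I^{-1/2}\nabla W=E(S\log M)$. By the preceding estimates, both this vector and $\sqrt n\,I^{1/2}(b_\Pi-b_\pi)$ equal $\nabla(\varphi*g)(0)$ up to an error $\prec\kappa e(2d)$. This proves (A.16). ∎

We now finish the proof of Theorem 2. Let $\Omega$ be the supremum of $|W(\theta)-W(\theta_0)|$ over $|s|\le L$. By (A.15),
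$$e(r)\prec\Omega+\kappa\,e(r+2d)\qquad(r\le L).$$
The function $e$ is bounded and $L/d\to\infty$, so this inequality can be iterated any fixed number of times. It follows that $e(2d)\prec\Omega$.

Now $\Omega\le C\kappa\sup_{|\theta-\theta_0|\le C\kappa}|\nabla W(\theta)|$ and $\sqrt n\,\kappa^2=n^{-3/10}$. So (A.16) becomes
$$\big|\nabla W-nI(b_\Pi-b_\pi)\big|(\theta_0)\prec n^{-3/10}\sup_{|\theta-\theta_0|\le C\kappa}|\nabla W(\theta)|. \tag{A.17}$$
Starting from Lemma A.5, iterate (A.17) a fixed number of times on slightly shrinking balls. On a fixed ball strictly between $D'$ and $D_4$, we obtain
$$|\nabla W|\le Cn\|b_\Pi-b_\pi\|_{D_4}+O(n^{-\infty}).$$
Substitute this bound into (A.17) and multiply by $n^{-1}I^{-1}$. Lemma A.4 lets us return to the unconditioned priors. This proves Theorem 2 with $W_n=W$. ∎

### A.5. Proof of Theorem 1

Part (i) follows from Lemma A.1 and Proposition 1.

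For part (ii), we may replace $D$ by a closed ball inside it. We need only consider those $n$ for which $\|b_{\Pi_n}\|_D\le n^{-2}\delta$. Along these, Theorem 2 applies. By part (i), its error term is at most $Cn^{-9/4}\delta+O(n^{-\infty})$.

Fix a smaller concentric ball $D'$, a closed ball $D''\subset D'$ and $s>1$ such that $sD''\subset D'$. By Proposition 2, there are $\theta,\theta'\in D''$ with $\gamma^2(\theta)-\gamma^2(\theta')\ge c\delta$. Integrate $Ib_{\Pi_n}$ around the polygon with vertices $\theta,s\theta,s\theta',\theta'$. The gradient $\nabla W_n$ contributes nothing. Proposition 1 and (6) therefore give
$$C\|b_{\Pi_n}\|_D\ge\oint(Ib_{\Pi_n})\cdot d\theta\ge n^{-2}\delta\,\{c\log s-O(n^{-1/4})\}-O(n^{-\infty}).$$
Since $n^{-2}\delta=\Delta/n^3$, this proves (4). ∎
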